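# A Short Proof of Asymptotic Normality for Multiwavelet Deconvolution Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given that the integrated squared error of the linear multiwavelet deconvolution density estimator is asymptotically normal. The density is square integrable, the Fourier transform of the noise decays with exact order $\beta>1$, those of the scaling functions decay with order $l>\beta+1$, and the level satisfies $j\to\infty$ and $2^j/n\to0$. This is the main theorem of Zhou (2020), with weaker hypotheses and a necessary correction of its variance. The proof uses one Fourier estimate and one differential inequality for a characteristic function. It needs neither kernel localization nor a central limit theorem for $U$-statistics or martingales. An example shows that the covariances between multiwavelet components cannot be left out of the variance.

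## 1. Introduction and Preliminary

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$, where $X$ has an unknown density $f_X$ and the noise $\varepsilon$ is independent of $X$ with known density $f_\varepsilon$. Wavelet estimators of $f_X$ were studied by Pensky and Vidakovic [3]. Asymptotic normality of the integrated squared error was established by Liu and Zeng [2] for wavelet deconvolution, and Zhou [1, Theorem 2] stated the extension to multiwavelets. For observations without noise, see Hall [4] for kernel estimators and [5–7] for wavelet estimators.

The argument of [1], which follows [2], first obtains spatial decay of the deconvolved scaling functions by differentiating a Fourier quotient twice. It then localizes the associated kernels, splits the error into four sums, and applies Hall's theorem on degenerate $U$-statistics, which rests on the martingale central limit theorem. For the fourth-order moment conditions of Hall's theorem, it refers to [2].

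The proof below avoids these steps. We regard the estimator as an average of i.i.d. vectors in a Hilbert space. After scaling, these vectors have squared length $O(2^j)$ and a bounded covariance operator (Lemma 1). These two facts give the normal approximation by a direct computation (Lemma 3), and Lemma 2 shows that the variance does not degenerate. Beyond elementary facts, only Plancherel's formula, the Riesz representation theorem and Lévy's continuity theorem are used. The variance printed in [1] is incorrect, so we prove the theorem with the correct variance; Remark 1 explains the difference.

The individual devices are known. The bias is removed by orthogonality, as in [1, 5]. Lemma 1 adapts the periodization proof of Bernstein's inequality in a multiresolution space (see [8]). In the noise-free case, a bound on the covariance operator appears in [7, Lemma 2.2]. Lemma 3 uses the method of Stein [9] in Tikhomirov's characteristic function form [10], together with the usual leave-one-out coupling for quadratic forms (see [11, Section 3.2.3]). Related limit theorems for squared norms of sample means are proved by martingales in [12] and by Gaussian approximation in [13]. The contribution here is to reduce the deconvolution theorem to two bounds under which the whole argument becomes short.

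We now fix notation. The norm and inner product of the real space $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $h^{FT}(\omega)=\int h(x)e^{-\mathrm i\omega x}\,dx$. Let $\{V_j\}$ be a multiresolution analysis of multiplicity $r$ with real multiscaling function $[\phi_1,\dots,\phi_r]^T$ and multiwavelet $[\psi_1,\dots,\psi_r]^T$. Thus the functions
$$\phi_{ijk}=2^{j/2}\phi_i(2^j\cdot-k),\qquad 1\le i\le r,\quad k\in\mathbb Z,$$
form an orthonormal basis of $V_j$. The functions $\psi_{ijk}$, defined likewise, form an orthonormal basis of $V_{j+1}\ominus V_j$. The orthogonal projection onto $V_j$ is $P_j$.

Throughout, $j\ge0$ and $N=2^j$. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le cB$ with a constant $c>0$ independent of $n$, $j$ and the running variables. We write $A\sim B$ if $A\lesssim B\lesssim A$. For fixed $\beta>1$ and $l>\beta+1$, the following conditions are assumed:

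- **(C1)** $|\phi_i^{FT}(\omega)|\lesssim(1+|\omega|)^{-l}$ for $i=1,\dots,r$.
- **(C2)** $|f_\varepsilon^{FT}(\omega)|\gtrsim(1+|\omega|)^{-\beta}$.
- **(C3)** $|f_\varepsilon^{FT}(\omega)|\lesssim(1+|\omega|)^{-\beta}$.

These are the conditions of [1] with all requirements on first and second derivatives deleted. By (C3), $f_Y^{FT}=f_X^{FT}f_\varepsilon^{FT}$ is integrable. Hence $Y$ has a bounded continuous density $f_Y$.

## 2. Multiwavelet Deconvolution Density Estimators

This section defines the estimator and proves the three lemmas needed in Section 3. For real $h$, define the real function
$$Kh(y)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\omega y}\,\frac{h^{FT}(\omega)}{f_\varepsilon^{FT}(-\omega)}\,d\omega \tag{1}$$
whenever the integral converges absolutely. By (C1) and (C2), it does so for $h=\phi_{ijk}$. The linear estimator is
$$\widehat f_n=\sum_{i=1}^r\sum_{k\in\mathbb Z}\widehat c_{ijk}\,\phi_{ijk},\qquad \widehat c_{ijk}=\frac1n\sum_{p=1}^nK\phi_{ijk}(Y_p). \tag{2}$$
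Substituting $N\omega$ for $\omega$ in (1) shows that this is the estimator of [1, (10) and (12)].

**Theorem 1** (cf. [1, Theorem 1]). *If $f_X\in L^2(\mathbb R)$, then $E\widehat c_{ijk}=\langle f_X,\phi_{ijk}\rangle$.*

*Proof.* Since $Ee^{\mathrm i\omega Y}=f_X^{FT}(-\omega)f_\varepsilon^{FT}(-\omega)$, Fubini's theorem and Plancherel's formula give
$$EK\phi_{ijk}(Y)=\frac1{2\pi}\int\phi_{ijk}^{FT}(\omega)f_X^{FT}(-\omega)\,d\omega=\langle f_X,\phi_{ijk}\rangle.\qquad\square$$

**Lemma 1.** *Fix $0<\gamma<\min(1,l-\beta-1)$. Under (C1)–(C3), for each $j$ there is a map $\xi:\mathbb R\to V_j$ such that $\langle\xi(y),h\rangle=N^{-\beta}Kh(y)$ for all $h\in V_j$. It satisfies*

- (a) $\|\xi(y)\|\lesssim\sqrt N$;
- (b) $\|\xi(x)-\xi(y)\|\lesssim\sqrt N\,(N|x-y|)^\gamma$;
- (c) $E\langle\xi(Y),h\rangle^2\lesssim\|h\|^2$ *for* $h\in V_j$.

*Proof.* Let $h=\sum_{i,k}a_{ik}\phi_{ijk}$ have norm one. The $2\pi$-periodic functions $A_i(\omega)=\sum_ka_{ik}e^{-\mathrm ik\omega}$ satisfy $\int_0^{2\pi}|A_i|^2\le2\pi$, and hence also $\int_0^{2\pi}|A_i|\le2\pi$. Rescaling (1) gives
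$$N^{-\beta}Kh(y)=\frac{\sqrt N}{2\pi}\int e^{\mathrm i\omega Ny}G(\omega)\,d\omega,\qquad G(\omega)=\frac{\sum_iA_i(\omega)\phi_i^{FT}(\omega)}{N^\beta f_\varepsilon^{FT}(-N\omega)}. \tag{3}$$
By (C1) and (C2), $|G(\omega)|\lesssim(1+|\omega|)^{\beta-l}\sum_i|A_i(\omega)|$. Since $l-\beta-\gamma>1$, summing over periods yields
$$\int(1+|\omega|)^\gamma|G(\omega)|\,d\omega\lesssim1,\qquad\int|G(\omega)|^2\,d\omega\lesssim1.$$

By the first bound, $h\mapsto N^{-\beta}Kh(y)$ is a well-defined linear functional on $V_j$ of norm $\lesssim\sqrt N$. Let $\xi(y)$ be its Riesz representative. Then (a) holds. The same bound and $|e^{\mathrm iu}-e^{\mathrm iv}|\le2|u-v|^\gamma$ give (b). The second bound and Plancherel's formula give $\|N^{-\beta}Kh\|\lesssim1$, and (c) follows because $f_Y$ is bounded. $\square$

Comparing coefficients shows that $\widehat f_n=N^\beta n^{-1}\sum_p\xi(Y_p)$. Put
$$Z_p=\xi(Y_p)-E\xi(Y).$$
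For $f_X\in L^2(\mathbb R)$, Theorem 1 then gives
$$\widehat f_n-P_jf_X=\frac{N^\beta}{n}\sum_{p=1}^nZ_p. \tag{4}$$

**Lemma 2.** *Under (C1)–(C3), $E\langle Z_1,Z_2\rangle^2\gtrsim N$ for all large $j$.*

*Proof.* The function $\|\xi(y)\|^2=N^{-2\beta}\sum_{i,k}|K\phi_{ij0}(y-k/N)|^2$ has period $1/N$. By (3) and (C3),
$$\int_0^{1/N}\|\xi(y)\|^2\,dy\ge\|N^{-\beta}K\phi_{1j0}\|^2\gtrsim\int|\omega|^{2\beta}|\phi_1^{FT}(\omega)|^2\,d\omega>0.$$
So there are points $y_k=y_0+k/N$, $k\in\mathbb Z$, at which $\|\xi\|$ takes a common value $b\gtrsim\sqrt N$.

Let $I_k=[y_k,y_k+\delta/N]$. Lemma 1(c) implies $\|E\xi(Y)\|\lesssim1$. By Lemma 1(b), we can therefore fix $\delta\in(0,1)$ so that, for all large $j$, $Y_p\in I_k$ implies $\|Z_p-\xi(y_k)\|\le b/4$. On the event that $Y_1$ and $Y_2$ lie in the same $I_k$,
$$\langle Z_1,Z_2\rangle\ge b^2\left(1-\tfrac12-\tfrac1{16}\right)\gtrsim N.$$
The continuous density $f_Y$ is bounded away from zero on some fixed interval. That interval contains $\gtrsim N$ of the disjoint sets $I_k$, each of probability $\gtrsim1/N$. The event thus has probability $\gtrsim1/N$, and the lemma follows. $\square$

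The last lemma does not involve wavelets.

**Lemma 3.** *Let $n\ge2$ and $1\le N\le n$. Let $Z_1,\dots,Z_n$ be i.i.d. centered vectors in a real separable Hilbert space such that*
$$\|Z_1\|^2\le CN,\qquad E\langle Z_1,h\rangle^2\le C\|h\|^2\quad\text{for all }h. \tag{5}$$
*Put*
$$T=\frac{\|\sum_pZ_p\|^2-E\|\sum_pZ_p\|^2}{n\sqrt N},\qquad s^2=\frac{2(n-1)}{nN}E\langle Z_1,Z_2\rangle^2,\qquad\eta=\sqrt{N/n}.$$
*Then $s^2\le2C^2$ and, with a constant depending only on $C$,*
$$\big|Ee^{\mathrm itT}-e^{-s^2t^2/2}\big|\lesssim t^2N^{-1/2}+(|t|+|t|^3)\,\eta,\qquad t\in\mathbb R. \tag{6}$$

*Proof.* By (5), $E\langle Z_1,Z_2\rangle^2\le CE\|Z_2\|^2\le C^2N$, so $s^2\le2C^2$. Define
$$U=\frac1{n\sqrt N}\sum_{p\ne q}\langle Z_p,Z_q\rangle,\qquad R=\sum_{p=2}^nZ_p,\qquad D=\frac{\langle Z_1,R\rangle}{n\sqrt N}.$$
The difference $T-U$ is a sum of $n$ independent centered terms of size $O(\sqrt N/n)$. Hence $E|T-U|\lesssim\eta$, and it suffices to prove (6) with $U$ in place of $T$.

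Let $E_1$ denote expectation over $Z_1$ alone. Let $\Sigma$ be the covariance operator of $Z_1$, whose norm is at most $C$ by (5). Then $E_1D=0$, and
$$Q:=2nE_1D^2=\frac2{nN}\langle\Sigma R,R\rangle$$
has mean $s^2$. The terms $\langle\Sigma Z_p,Z_q\rangle$, $p\le q$, in the expansion of $Q$ are pairwise uncorrelated, because the $Z_p$ are independent and centered. By (5), their second moments are $O(N^2)$ for $p=q$ and at most $CE\|\Sigma Z_p\|^2=O(N)$ for $p<q$. Therefore
$$\operatorname{var}Q\lesssim\frac{nN^2+n^2N}{(nN)^2}\lesssim\frac1N. \tag{7}$$
Moreover, $|D|\lesssim\|R\|/n$, $E\|R\|^2\lesssim nN$ and $EQ^2\lesssim1$. The Cauchy–Schwarz inequality gives
$$E|D|\lesssim\eta,\qquad nE|D|^3\lesssim\frac1nE\big[Q\|R\|\big]\lesssim\eta. \tag{8}$$

Now let $\chi(t)=Ee^{\mathrm itU}$, and note that $U_0=U-2D$ does not involve $Z_1$. Then
$$\begin{aligned}
\chi'(t)=\mathrm iE\big[Ue^{\mathrm itU}\big]&=\mathrm in\,E\big[e^{\mathrm itU_0}De^{2\mathrm itD}\big]\\
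&=-t\,E\big[Qe^{\mathrm itU_0}\big]+O(t^2\eta)\\
&=-s^2t\,\chi(t)+O\big(|t|N^{-1/2}+t^2\eta\big).
\end{aligned}$$
The first line uses symmetry in $Z_1,\dots,Z_n$. The second uses $e^{2\mathrm itD}=1+2\mathrm itD+O(t^2D^2)$, $E_1D=0$ and (8). The third replaces $Q$ by $s^2$ using (7), and then $U_0$ by $U$ using (8). Since $\chi(0)=1$,
$$\chi(t)-e^{-s^2t^2/2}=\int_0^te^{-s^2(t^2-u^2)/2}\big(\chi'(u)+s^2u\chi(u)\big)\,du=O\big(t^2N^{-1/2}+|t|^3\eta\big).\qquad\square$$

## 3. Asymptotic Normality

We treat the linear estimator first, and then the estimator that includes wavelet terms.

**Theorem 2.** *Assume (C1)–(C3) with $\beta>1$ and $l>\beta+1$, and let $f_X\in L^2(\mathbb R)$. Put*
$$T_n=n2^{-j(2\beta+1/2)}\Big[\|\widehat f_n-f_X\|^2-E\|\widehat f_n-f_X\|^2\Big],\qquad s_n^2=\frac{2(n-1)}{n2^j}E\langle Z_1,Z_2\rangle^2.$$
*If $j\to\infty$ and $2^j/n\to0$, then $s_n\sim1$ for large $n$, and*
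$$T_n/s_n\xrightarrow{d}\mathcal N(0,1). \tag{9}$$

A density in $L^p(\mathbb R)$ with $p>2$ belongs to $L^2(\mathbb R)$. So every case of [1, Theorem 2] is covered.

*Proof.* By (4) and orthogonality,
$$\|\widehat f_n-f_X\|^2=\frac{N^{2\beta}}{n^2}\Big\|\sum_pZ_p\Big\|^2+\|P_jf_X-f_X\|^2.$$
The last term is not random, so $T_n$ is the variable $T$ of Lemma 3. Lemma 1(a) and (c) give (5) with $C$ independent of $j$. Lemmas 2 and 3 give $s_n\sim1$. Applying (6) at $t/s_n$ shows that $Ee^{\mathrm itT_n/s_n}\to e^{-t^2/2}$ for every $t$, and Lévy's continuity theorem gives (9). $\square$

**Remark 1** (the variance). In [1] the limit is written as a normal law whose variance depends on $n$, and (9) is the precise form of such a statement. To compare the variances, let $Z_p^i$ be the projection of $Z_p$ onto the closed span of $\{\phi_{ijk}\}_{k\in\mathbb Z}$. Then $s_n^2=\sum_{i,i'=1}^rv_{ii'}$, where
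$$\begin{aligned}
v_{ii'}&=\frac{2(n-1)}{nN}E\big[\langle Z_1^i,Z_2^i\rangle\langle Z_1^{i'},Z_2^{i'}\rangle\big]\\
&=\frac{2(n-1)}{nN^{4\beta+1}}\sum_{k,k'}\operatorname{cov}\big(K\phi_{ijk}(Y),K\phi_{i'jk'}(Y)\big)^2.
\end{aligned} \tag{10}$$
By orthonormality, the kernels defined in [1, (55) and (62)] and the variances attached to them are
$$H_{i,i',n}(Y_1,Y_2)=\frac{4\delta_{ii'}}{n\sqrt N}\langle Z_1^i,Z_2^i\rangle,\qquad s_{i,i',n}^2=4\delta_{ii'}v_{ii}.$$

The sum of $s^2_{i,i',n}$ over $i<i'$, as in [1, (51)], is therefore zero. The sum over $i\le i'$, as in [1, (66)], is $4\sum_iv_{ii}$, which equals $4s_n^2$ when $r=1$. Since (9) determines the variance up to a factor $1+o(1)$, neither formula is correct.

Two changes to [1, (66)] are needed. An extra factor 2 enters between (61) and (62) of [1] and must be removed. Also, the component kernels must be added before the variance is taken, because they are correlated. In the notation of [1], the correct variance is
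$$s_n^2=\frac{n(n-1)}2\,E\Big[\frac12\sum_{i\le i'}H_{i,i',n}(Y_1,Y_2)\Big]^2.$$

The estimator called nonlinear in [1, (67)] is
$$\widehat f_n^{\,\mathrm{non}}=\sum_{i,k}\widehat c_{ij_0k}\phi_{ij_0k}+\sum_{j=j_0}^{j_1}\sum_{i,k}\widehat d_{ijk}\psi_{ijk},\qquad\widehat d_{ijk}=\frac1n\sum_{p=1}^nK\psi_{ijk}(Y_p). \tag{11}$$

**Theorem 3.** *Assume (C1)–(C3) with $\beta>1$ and $l>\beta+1$, and let $f_X\in L^2(\mathbb R)$ and $0\le j_0\le j_1$. Then (11) equals the linear estimator of level $j_1+1$. If $j_1\to\infty$ and $2^{j_1}/n\to0$, it therefore satisfies (9) with $j=j_1+1$.*

*Proof.* The functions $\phi_{ij_0k}$ and $\psi_{ijk}$ in (11) form an orthonormal basis of $V_{j_1+1}$. By Lemma 1, the linear estimator of that level satisfies $\langle\widehat f_n,h\rangle=n^{-1}\sum_pKh(Y_p)$ for all $h\in V_{j_1+1}$. So (11) is its expansion in this basis. $\square$

Theorem 3 of [1] normalizes with $j_0$ instead, which multiplies both $T_n$ and the required $s_n$ by $2^{(j_1+1-j_0)(2\beta+1/2)}$. It also mentions thresholds $\lambda_j$, but these do not enter the definition of the estimator. No claim is made here about thresholded estimators.

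## 4. Example

This section shows that the cross terms in (10) can stay bounded away from zero. It plays no part in the proofs above.

Let $X$ be standard normal and let $f_\varepsilon(x)=e^{-|x|}/2$. Then $f_\varepsilon^{FT}(\omega)=(1+\omega^2)^{-1}$, so $\beta=2$ and $Kh=h-h''$. Let $\varphi$ be a real Meyer scaling function in the Schwartz class [8]. Its Fourier transform is supported in $[-4\pi/3,4\pi/3]$, and $|\varphi^{FT}(\pm\pi)|^2=1/2$. The pair
$$\phi_1=\sqrt2\,\varphi(2\,\cdot),\qquad\phi_2=\sqrt2\,\varphi(2\cdot-1)$$
is a multiscaling function with $r=2$. All the hypotheses of [1] on $f_X$, $f_\varepsilon$ and $\phi_i$ hold, including those on derivatives.

Put $g_i=N^{-2}\phi_i-\phi_i''$ and $a_m=\langle\varphi'',\varphi''(\cdot-m)\rangle$. Then $N^{-2}K\phi_{ijk}(y)=\sqrt Ng_i(Ny-k)$. Fix $x\in\mathbb R$ and $m\in\mathbb Z$, and let $k=\lfloor Nx\rfloor$. By Theorem 1 and dominated convergence, as $j\to\infty$,
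$$\begin{aligned}
N^{-4}\operatorname{cov}\big(K\phi_{1jk}(Y),K\phi_{2,j,k+m}(Y)\big)&=\int g_1(u)g_2(u-m)f_Y\Big(\frac{u+k}N\Big)du+O(N^{-4})\\
&\longrightarrow16\,a_{2m+1}f_Y(x).
\end{aligned}$$
Write $N^{-1}\sum_k$ in (10) as an integral over $x$. Fatou's lemma gives
$$\liminf_{n\to\infty}v_{12}\ge2\|f_Y\|^2\sum_m(16\,a_{2m+1})^2.$$

The $a_m$ are the Fourier coefficients of the continuous $2\pi$-periodic function
$$B(\omega)=\sum_k(\omega+2\pi k)^4\,|\varphi^{FT}(\omega+2\pi k)|^2.$$
Since $B(0)=0$ and $B(\pi)=\pi^4$, this function does not have period $\pi$. So some $a_{2m+1}$ is nonzero, and $\liminf v_{12}>0$. Thus, even after the factor 4 in Remark 1 is removed, the sum $v_{11}+v_{22}$ of the component variances is not a valid asymptotic variance for $T_n$.
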